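# Approximating total weighted completion time under learning and deterioration effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of total weighted completion time when the processing time of a job depends on its starting time $t$. First, let each processing time be an arbitrary nonincreasing function (modeling learning and a release date) plus a term $b_jt$ with $0\le b_j\le b$. By rounding a time-indexed relaxation, we obtain a polynomial-time $O((1+b)^{2-1/m})$-approximation on $m$ identical machines. This is a constant factor for bounded deterioration rates. Unless P = NP, the ratio $O((1+b)^{1/3-\varepsilon})$ is impossible even on one machine. For the makespan on one machine, our ratio is a constant independent of $b$. Second, let the processing times have slope at most a fixed $b$ and grow no faster than $t^\gamma$. For every $\gamma<1$, we give a polynomial-time approximation scheme for any fixed number of machine types. For every $\gamma>1$ and $b>0$, approximation within $2^{c\sqrt n}$ is NP-hard on one machine, for some $c>0$.

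## 1. Introduction

A set $J$ of $n$ jobs must be processed on machines that are available from time $0$. Job $j$ has a weight $w_j>0$. If it starts on machine $i$ at time $t$, it occupies that machine until $C_j=t+p_{i,j}(t)$. The value $p_{i,j}(t)=\infty$ is allowed, so release dates are included. Machines may stand idle. The goal is to minimize $\sum_j w_jC_j$, and $\mathrm{OPT}$ denotes the infimum of this cost. We omit the index $i$ when the machines are identical.

For $m$ identical machines and a finite set $\Theta$ of starting times, the time-indexed formulation of Berghman and Spieksma [3] takes the following form.

$$\min\ \sum_{j\in J}\sum_{t\in\Theta} w_j\,(t+p_j(t))\,x_{j,t}\tag{1}$$

subject to

$$\sum_{t\in\Theta}x_{j,t}=1\qquad\forall j\in J,\tag{2}$$

$$\sum_{j\in J}\ \sum_{s\in\Theta:\ s\le t<s+p_j(s)}x_{j,s}\le m\qquad\forall t\in\Theta,\tag{3}$$

$$x_{j,t}\in\{0,1\}\qquad\forall j\in J,\ \forall t\in\Theta.\tag{4}$$

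A *fractional solution* is a vector $x\ge0$ satisfying (2) and (3).

We choose the unit of time so that every possible completion time is at least $1$. Processing times are rational or infinite at rational points, and can be evaluated in polynomial time. We are given a number $T$ such that schedules ending after $T$ can be disregarded, for example the cost of any one schedule divided by the smallest weight. This number is not a deadline. Polynomial time means polynomial in $n$, $\log T$ and the encoding length of the data. Logarithms have base 2.

### 1.1. Motivation and literature

Berghman and Spieksma [3] motivate their formulation by learning and deterioration effects, and study its facets. Two further questions arise. How strong is the formulation in the presence of these effects? And for which effects can a provably good schedule be found at all?

For constant processing times, much is known. Relaxations with geometric time intervals give constant ratios (Hall et al. [11]). Afrati et al. [1] give polynomial-time approximation schemes (PTASs) with release dates, for identical machines and for a fixed number of unrelated machines. With arbitrarily many unrelated machines, there is no PTAS unless P = NP [12].

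Work on time-dependent processing times has mostly concerned special functions; see Gawiejnowicz [7]. The central model is linear deterioration, $p_j(t)=a_j+b_jt$, studied by Browne and Yechiali [4]. On one machine without release dates, an index rule minimizes the makespan, whereas total weighted completion time is NP-hard [2]. We know of no earlier constant-factor approximation for the latter problem, even when all $b_j\le1$.

With release dates, Gkikas et al. [9] state that the approximability of the makespan and of the total completion time on one machine is open. For a common rate $b_j=\beta$, they obtain the ratios $O(1+1/\beta)$ and $O(1+1/\beta^2)$, respectively, and constant ratios when $\beta=O(1/n)$ or $\beta=\Omega(n)$.

### 1.2. Our results

Section 2 treats processing times of the form

$$p_j(t)=g_j(t)+b_jt,\qquad g_j\ge 0\text{ nonincreasing},\quad 0\le b_j\le b.\tag{5}$$

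We give an $O((1+b)^{2-1/m})$-approximation on $m$ identical machines, and the guarantee holds against the linear programming relaxation of (1)–(4). For the makespan on one machine, the ratio is an absolute constant. Thus the first open problem of [9] has a constant ratio for all rates, and the second has one for bounded rates, even with weights.

Next, we consider arbitrary functions that satisfy, for all $t\le t'$,

$$p(t')\le p(t)+b\,(t'-t),\tag{6}$$

$$p(t')\le (t'/t)^\gamma\, p(t)\qquad (t>0).\tag{7}$$

Nonincreasing functions have $b=\gamma=0$, and the functions (5) have $\gamma=1$. Section 3 gives a PTAS for fixed $b$, fixed $\gamma<1$, and a fixed number of machine types. This covers arbitrary learning curves with release dates.

Section 4 shows that both results have natural limits. For (5), a polynomial dependence on $b$ is unavoidable. For every $\gamma>1$ and $b>0$, not even a ratio polynomial in $n$ is possible. Both statements assume P $\ne$ NP.

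The constant in Section 2 is large, and we have not optimized it. We leave open the best exponent of $1+b$, whether (5) admits a PTAS for fixed $b$, and the approximability of general functions with $\gamma=1$ and fixed $b$.

## 2. Rounding under linear deterioration

The usual rounding methods stretch the schedule to create idle time, which absorbs rounding errors. Under (5), the term $b_jt$ stretches with the schedule, and each error may multiply all later completion times. We therefore need a rounding whose errors do not accumulate.

We work on the logarithmic time axis, where a purely proportional processing time becomes constant (see [8]). Put $h_j=g_j/(1+b_j)$, so that a job started at $t$ completes at $(1+b_j)(t+h_j(t))$. Let $q_j$ be the largest multiple of $1/n$ with $2^{q_j}\le1+b_j$. For an integer $k$, put

$$s_{j,k}=2^{-k}h_j(2^k).$$

Since $h_j$ is nonincreasing, $s_{j,k+1}\le s_{j,k}/2$.

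We use a variable $y_{j,k}\ge0$ for each integer $k$ with $-\log(1+b)\le k\le\log T+1$ and $s_{j,k}\le1$. Write $S_k=\sum_j s_{j,k}y_{j,k}$. Let

$$Q(u,v)=\sum_{j}\sum_k y_{j,k}\,\bigl|[k,k+q_j]\cap[u,v]\bigr|,$$

where $|\cdot|$ denotes length. Our linear program is

$$\min\ Z(y)=\sum_j\sum_k w_j\,2^{k+\lceil q_j\rceil}\,y_{j,k}\tag{8}$$

subject to

$$\sum_k y_{j,k}=1\qquad\forall j\in J,\tag{9}$$

$$Q(u,v)+\sum_{k=u}^vS_k\le m(v-u+2)\qquad\text{for all integers }u\le v.\tag{10}$$

Only polynomially many constraints (10) are needed. Taking $u=v$ shows that $S_k\le2m$.

**Lemma 1.** *Every schedule or fractional solution that ends by $T$ and has cost $Z$ yields a solution $y$ of (9)–(10) with $Z(y)\le4Z$.*

**Proof.** Suppose that job $j$ starts at $t$. Put $\tau=t+h_j(t)$ and assign the job to $k=\lceil\log\tau\rceil$. Since $t\le\tau\le2^k$, we have $s_{j,k}\le(\tau-t)/\tau\le1$. So the variable $y_{j,k}$ exists. Also, $2^{k+\lceil q_j\rceil}\le4(1+b_j)\tau=4C_j$.

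We have $t\le\tau(1-s_{j,k})\le\tau2^{-s_{j,k}}$. On the logarithmic axis, the job therefore runs throughout $[\log\tau-s_{j,k},\log\tau+q_j)$. This is the interval $I=[k-s_{j,k},k+q_j)$ moved to the left by less than $1$.

The contribution of the job to the left-hand side of (10) is at most $|I\cap[u-1,v]|$. Hence it is at most the logarithmic time for which the job runs inside $[u-2,v]$. At most $m$ jobs run at once, so (10) holds. For a fractional solution, apply the same argument to each pair $(j,t)$ with weight $x_{j,t}$. $\square$

The main step assigns a window $[R_j,D_j]$ to each job. The volume $q_j$ must be controlled with an *additive* constant error on every interval, however long. For the quantities $s_{j,k}$, a constant factor is harmless. The proof uses the unit pieces of Shmoys and Tardos [14] and filtering in the manner of Lin and Vitter [13], applied to exponentially weighted tails of $y$.

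Given the windows, let $J(u,v)=\{j: u\le R_j,\ D_j\le v\}$.

**Lemma 2.** *Given a solution $y$ of (9)–(10), one can compute in polynomial time integers $R_j\le D_j$ with $s_{j,R_j}\le1$ such that, for all integers $u\le v$,*

*(i) $\sum_{j\in J(u,v)}q_j\le Q(u,v)+1$,*

*(ii) $\sum_{j\in J(u,v)}s_{j,R_j}\le144\,\bigl(\sum_{k=u}^vS_k+6m\bigr)$,*

*(iii) $\sum_j w_j2^{D_j}\le144\,Z(y)$.*

*Moreover, $D_j\le k+\lceil q_j\rceil$ for some $k$ with $y_{j,k}>0$.*

**Proof.** Let $K_j$ be a random variable that equals $k$ with probability $y_{j,k}$, and let $L_j=K_j+\lceil q_j\rceil$. For integers $u$ and $v$, define

$$A_j(u)=\sum_{k<u}(3/2)^{u-k}\Pr(K_j=k),\qquad B_j(v)=\sum_{l>v}(3/2)^{l-v}\Pr(L_j=l).$$

Let $R_j^0$ be the largest $u$ with $A_j(u)\le1/24$. Let $D_j^0$ be the smallest $v$ with $B_j(v)\le1/24$. With probability at least $11/12$ we have $R_j^0\le K_j\le L_j\le D_j^0$, so $R_j^0\le D_j^0$. We now enlarge some of these windows.

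Put $\hat q_j=\min\{q_j,1\}$. For $i\ge0$, *class $i$* consists of the jobs with $2^{-i-1}<\hat q_j\le2^{-i}$.

*Enlarging to the left.* For each $u$ and $i$, list the jobs of class $i$ with $R_j^0\ge u$ and $A_j(u)>0$, in nondecreasing order of $D_j^0$. Give job $j$ the mass $4A_j(u)$ and the price $s_{j,u-1}$. Cut the list, from its beginning, into *pieces* of mass $1$, splitting jobs where necessary. Discard the incomplete last piece.

Call a job *cheap* in a piece if its price is at most twice the mass-weighted average price of that piece. Cheap jobs carry mass at least $1/2$ in each piece. On the other hand, $A_j(u-1)\le\frac23A_j(u)$, so the total mass of job $j$ in all lists is at most

$$4\sum_{u\le R_j^0}A_j(u)\le4\cdot\frac1{24}\cdot3=\frac12.$$

Any $N$ pieces thus contain at least $N$ distinct cheap jobs. By Hall's theorem, we can choose a cheap representative from every piece, with all representatives distinct. If $j$ represents a piece formed at $u$, put $R_j=u-1$. For every other job, put $R_j=R_j^0$.

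*Enlarging to the right.* Carry out the symmetric construction separately. For each $v$ and $i$, list the jobs of class $i$ with $D_j^0\le v$ and $B_j(v)>0$, in nonincreasing order of $R_j^0$. The mass is $4B_j(v)$ and the price is $w_j2^{v+1}$. A representative chosen at $v$ gets $D_j=v+1$, and every other job gets $D_j=D_j^0$.

In all cases, $A_j(R_j+1)>0$ and $B_j(D_j-1)>0$. The first inequality gives $s_{j,R_j}\le1$, and the second gives the last assertion of the lemma.

*Proof of (i).* Let $J^0=\{j:u\le R_j^0,\ D_j^0\le v\}$, which contains $J(u,v)$. If $K_j<u$, the part of $[K_j,K_j+q_j]$ to the left of $u$ has length $\min\{q_j,u-K_j\}\le\hat q_j(3/2)^{u-K_j}$. The part to the right of $v$ is bounded in the same way, using $L_j$. Taking expectations gives

$$\sum_{j\in J^0}q_j\le Q(u,v)+\sum_{j\in J^0}\hat q_j\bigl(A_j(u)+B_j(v)\bigr).\tag{11}$$

In the list for $u$ and $i$, the jobs of $J^0$ form a prefix. If this prefix has mass $\mu_i$, it contains at least $\mu_i-1$ whole pieces. Their representatives lie in $J^0\setminus J(u,v)$. Therefore

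$$\sum_{j\in J^0\setminus J(u,v)}q_j\ \ge\ \sum_{i\ge0}2^{-i-1}(\mu_i-1)\ \ge\ 2\sum_{j\in J^0}\hat q_jA_j(u)-1.$$

The lists for $v$ give the same bound with $B_j(v)$ in place of $A_j(u)$. Subtracting the average of these two bounds from (11) proves (i).

*Proof of (ii).* There are two kinds of jobs with $R_j=u-1$. The representatives chosen at $u$ are cheap, so their total price is at most $8\sum_{j:R_j^0\ge u}A_j(u)s_{j,u-1}$. (Terms with $A_j(u)=0$ are omitted.) The other jobs have $R_j^0=u-1$, and hence $24A_j(u)>1$. Using $s_{j,u-1}\le2^{k+1-u}s_{j,k}$ for $k<u$, we find

$$\sum_{j:R_j=u-1}s_{j,u-1}\le24\sum_jA_j(u)s_{j,u-1}\le48\sum_{k<u}(3/4)^{u-k}S_k.$$

Now sum this bound over all values of $R_j$ in a range $[u,v]$. The coefficient of $S_k$ is at most $144$ for $u\le k\le v$, and at most $144(3/4)^{u-k}$ for $k<u$. Since $S_k\le2m$, statement (ii) follows.

*Proof of (iii).* The same distinction between two kinds of jobs gives

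$$\sum_{j:D_j=v+1}w_j2^{v+1}\le24\sum_jB_j(v)w_j2^{v+1}=48\sum_jw_j\sum_{l>v}(3/4)^{l-v}\,2^l\Pr(L_j=l).$$

Summing over $v$ proves (iii). $\square$

---
**Algorithm 1.** Rounding for processing times (5)

1. Solve (8)–(10), and compute the windows of Lemma 2.
2. Give job $j$ the fixed length $\ell_j=q_j+1/n+s_{j,R_j}/144$ and the release date $R_j$.
3. Build an auxiliary schedule on $m$ machines. Whenever a machine is free and a released job waits, start a waiting job with smallest $D_j$. Let $\sigma_j$ be the starting time of job $j$.
4. In the actual schedule, start job $j$ on the same machine at time $t_j=2^{\sigma_j+8}$.
---

**Theorem 3.** *For processing times (5) on $m$ identical machines, total weighted completion time can be approximated in polynomial time within $O((1+b)^{2-1/m})$. Every fractional solution of value $Z$ yields a schedule of cost $O((1+b)^{2-1/m})\,Z$, whose starting times need not lie in $\Theta$. For $m=1$, the makespan can be approximated in polynomial time within an absolute constant.*

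**Proof.** Since $\sigma_j\ge R_j$, we have $h_j(t_j)\le h_j(2^{R_j})\le t_js_{j,R_j}/256$. As $1+s/256\le2^{s/144}$ for $s\ge0$, it follows that

$$C_j\le(1+b_j)\bigl(t_j+h_j(2^{R_j})\bigr)\le2^{\sigma_j+\ell_j+8}.\tag{12}$$

So the actual schedule is feasible. To obtain rational times, keep the job orders and start each job $j$ at the later of $2^{R_j+8}$ and the middle expression of (12) for its predecessor. These starting times are no later than the $t_j$, and (12) remains valid.

By Lemma 2(i), Lemma 2(ii) and (10),

$$\sum_{j\in J(u,v)}\ell_j\le m(v-u+2)+2+6m\le m(v-u+10).\tag{13}$$

Also, $\ell_j\le\ell:=\log(1+b)+2$.

We now apply the standard analysis of the earliest due date rule (see [10]) to the auxiliary schedule. Fix a job $j$. Let $u$ be the earliest time such that, at each moment of $[u,\sigma_j)$, some released job with due date at most $D_j$ is waiting. Then $u$ is a release date and $u\le R_j$. All machines are busy during $[u,\sigma_j)$. Each job started in this interval has due date at most $D_j$, and by the minimality of $u$ its release date is at least $u$. These jobs and $j$ therefore lie in $J(u,D_j)$. Jobs started before $u$ contribute at most $\ell$ per machine. By (13),

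$$m(\sigma_j-u)\le m\ell+m(D_j-u+10)-\ell_j.$$

Hence $\sigma_j+\ell_j\le D_j+10+(2-1/m)\ell$, and (12) gives $C_j\le2^{22}(1+b)^{2-1/m}2^{D_j}$. The first two claims follow from Lemma 2(iii) and Lemma 1, with $T$ enlarged if necessary for the second.

For the makespan, let $X$ be the smallest integer for which (9)–(10) has a solution using only variables with $k+\lceil q_j\rceil\le X$. By the proof of Lemma 1, $2^X$ is at most four times the optimal makespan. Use this solution in Step 1, so that all $D_j\le X$. On one machine, the last busy period of the auxiliary schedule begins at a release date $u$ and contains only jobs of $J(u,X)$. By (13) it ends by $X+10$. By (12), the actual makespan is at most $2^{X+18}$. $\square$

## 3. An approximation scheme for sublinear growth

Throughout this section, all $p_{i,j}$ satisfy (6) and (7) for fixed $b\ge0$ and $0\le\gamma<1$. Two machines have the same *type* if their processing time functions agree for every job. The number of types is fixed, but the number of machines is arbitrary. We may keep at most $n$ machines of each type.

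We combine time stretching [1] with the decomposition idea of Sitters and Yang [15]. The additional difficulty is that a postponed job becomes longer.

A *plan* gives each job $j$ a machine $i$ and an interval $[s_j,e_j)$ with $s_j+p_{i,j}(s_j)\le e_j$, such that the intervals on each machine are disjoint. Its cost is $\sum_jw_je_j$. Every plan defines a schedule of no greater cost.

We use the following result of Shmoys and Tardos [14]. Items are to be assigned to bins, with bin-dependent sizes and costs, and some pairs may be forbidden. If an assignment of cost $Z$ respects the capacities, then one can find in polynomial time an assignment of cost at most $Z$ in which each bin overflows by at most the largest size permitted in it. Their rounding gives a bin at most its fractional number of items, rounded up. In particular, a bin of capacity $1$ in which all sizes are $1$ does not overflow.

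A *rough assignment* gives each job $j$ a machine and a power of two $d_j\ge1$, subject to one condition: for each machine $i$ and each $d$, the jobs assigned to $(i,d)$ satisfy $\sum p_{i,j}(d)\le2(2+b)d$.

**Lemma 4.** *(i) Every plan yields a rough assignment with $d_j<2e_j$.*

*(ii) A rough assignment with $\sum_jw_jd_j\le2\,\mathrm{OPT}$ can be found in polynomial time.*

*(iii) There is a constant $H\ge2$ such that, for every rough assignment and every $v>0$, the jobs with $d_j\le v$ have a plan within $[v,Hv]$.*

**Proof.** For (i), round $e_j$ up to a power of two. Among the jobs on one machine with $d/2<e_j\le d$, at most one starts by time $d/2$. By (6), this job has $p(d)\le(1+b)d$. By (7), the others have $p(d)\le2(e_j-s_j)$, and these values sum to at most $d$. So the total is at most $(2+b)d$.

For (ii), apply [14] to the bins $(i,d)$ with $d\le2T$. Use capacity $(2+b)d$, sizes $p_{i,j}(d)$ and costs $w_jd$, and forbid sizes above the capacity.

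For (iii), a job with $d_j\le v$ started in $[v,Hv]$ takes at most $(Hv/d_j)^\gamma p(d_j)$. On one machine these bounds sum to at most

$$2(2+b)(Hv)^\gamma\sum_{2^k\le v}2^{k(1-\gamma)}=O(H^\gamma v).$$

This is at most $(H-1)v$ for large $H$. $\square$

**Lemma 5.** *For each $\lambda\in(1,2]$ there is a constant $M\ge1$ with the following property. Given a plan and $v>0$, there is a plan that starts no job before $v$ and ends each job $j$ by $\lambda^2e_j+Mv$.*

**Proof.** Put $\eta=(\lambda-\lambda^\gamma)/(1+b)$, and replace each interval $[s,e)$ by $[\lambda s+\eta(e-s),\lambda e)$. By (6) and (7), the job now takes at most $(\lambda^\gamma+b\eta)(e-s)=(\lambda-\eta)(e-s)$, so it fits. Each interval $[s,e)$ of this new plan satisfies $e\le Ks$, where $K=\lambda/\eta$. We continue with the new plan.

By Lemma 4(i) and (iii), the jobs with $e\le v$ can be moved into $[2v,2Hv]$. The other jobs have $s\ge v/K$. Put

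$$c=1-\lambda^{\gamma-1},\quad \alpha=c/K,\quad V=\frac vK(2HK)^{1/\alpha},\quad\rho(t)=\max\{\lambda,(V/t)^\alpha\}.$$

The map $t\mapsto t\rho(t)$ is increasing, is at least $2Hv$ for $t\ge v/K$, and is at most $\lambda t+V$. Apply it to the endpoints of the remaining intervals.

It remains to check that the jobs fit. Since $\rho\ge\lambda$, we have $\rho^\gamma\le(1-c)\rho$. Since $e\le Ks$, we have $(s/e)^\alpha\ge1-\alpha(e-s)/s\ge1-c(e-s)/e$. By (7), a job therefore completes by

$$s\rho(s)+\rho(s)^\gamma(e-s)\le e\rho(s)\Bigl(1-c\,\frac{e-s}e\Bigr)\le e\rho(s)(s/e)^\alpha\le e\rho(e).$$

We can take $M=\max\{2H,V/v\}$. $\square$

**Lemma 6.** *Fix $\lambda\in(1,2]$ and $U>1$. Given $u>0$ and a set of jobs having a plan of cost $Z$ within $[u,Uu]$, one can find in polynomial time a plan within $[u,\lambda^2Uu]$ of cost at most $\lambda^2Z$.*

**Proof.** Scale time so that $u=1$, and let $\delta>0$ be a small constant. A *layout* for a machine is a family of disjoint bins $[a,a')\subseteq[1,\lambda^2U]$ whose endpoints are multiples of $\delta^3$. There are two kinds of bins.

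- A *single* bin accepts one job with $p(a)\le a'-a$.
- A *shared* bin has capacity $a'-a-2\delta^2$. A job has size $(a'/a)p(a)$ in it, and only sizes up to $2\delta^2$ are permitted.

Putting job $j$ into $[a,a')$ costs $w_ja'$.

There are constantly many layouts. We can thus enumerate in polynomial time how many machines of each type use each layout. For each choice we apply [14], and we keep the cheapest assignment found. It defines a plan, because the size of a job bounds its processing time anywhere in a shared bin, and the bin has room for the overflow.

It remains to show that some choice admits an assignment of cost at most $\lambda^2Z$ without overflow. Divide $[1,U]$ into cells of length $\delta$. In the given plan, call a job *short* if $e_j-s_j\le\delta^2$, and *long* otherwise. On each machine, take the intervals that start in one cell. Lay them end to end from the first of their starting times, with the short ones first and the long ones in their original order. They stay within their original span, and each moves by at most $2\delta$. The short intervals together form one *block*, of length at most $2\delta$. Each long interval forms a block of its own.

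Process the blocks $[x,x+z)$ from left to right. Start a bin at the first multiple $a$ of $\delta^3$ that is at least $\lambda x$ and at least the end of the previous bin. A long job gets a single bin of length $\lambda z$, and a block of short jobs gets a shared bin of length $\lambda z+2\delta^2$. Round these lengths up to multiples of $\delta^3$.

A machine has $O(U/\delta^2)$ bins, of which $O(U/\delta)$ are shared. Hence $a=\lambda x+O(U\delta)$ and $a'=\lambda(x+z)+O(U\delta)$. For a job $j$ of the block, this gives $a/s_j=\lambda+O(U\delta)$ and $a'\le\lambda e_j+O(U\delta)$. In a shared bin, also $a'/a=1+O(\delta)$. By (7), the processing time or size of the job is at most $(\lambda^\gamma+O(U\delta))(e_j-s_j)$. For small $\delta$, this is at most $\lambda(e_j-s_j)$, and $a'\le\lambda^2e_j$. So all jobs fit, at cost at most $\lambda^2Z$. $\square$

**Theorem 7.** *Fix $b\ge0$, $0\le\gamma<1$, and the number of machine types. For processing times satisfying (6) and (7), total weighted completion time admits a PTAS.*

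**Proof.** Fix $\lambda\in(1,2]$ and an integer $P$ with $2^P\ge8HM$. Compute the numbers $d_j$ of Lemma 4(ii). For each $\theta\in\{0,\dots,P-1\}$, put $u_k=2^{\theta+kP}$ for $k\ge-1$, and let $J_k=\{j:u_k<d_j\le u_{k+1}\}$.

Apply Lemma 6 to each nonempty $J_k$ with the range $[4Hu_k,Hu_{k+1}]$. The resulting plans lie in the ranges $[4Hu_k,4Hu_{k+1}]$, so they can be joined. Return the best result over all $\theta$.

For the analysis, take any plan, with ends $e_j$ and cost $Z$. Restrict it to $J_k$ and apply Lemma 5 with $v=4Hu_k$. Using Lemma 4(iii), move the jobs that now end after $u_{k+1}$ into $[u_{k+1},Hu_{k+1}]$. A moved job satisfies $u_{k+1}<4e_j+u_{k+1}/2$, that is, $u_{k+1}<8e_j$. So $J_k$ has a plan in the required range, in which job $j$ ends by

$$\lambda^2e_j+4HMu_k+Hu_{k+1}\cdot\mathbf 1[u_{k+1}<8e_j].$$

Fix $j$ and let $\theta$ vary. The corresponding values $u_k$ are distinct powers of two below $d_j$, so they sum to at most $d_j$. Likewise, the values $u_{k+1}$ below $8e_j$ sum to at most $16e_j$. Averaging over $\theta$, the cost returned is at most

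$$\lambda^2\Bigl(\lambda^2+\frac{8HM+16H}P\Bigr)Z.$$

Choose $\lambda$ close to $1$, and then $P$ large. $\square$

## 4. Limits of approximation

We first show that the dependence on $b$ in Theorem 3 must be polynomial.

**Theorem 8.** *Let $\varepsilon>0$. Unless P = NP, total weighted completion time on one machine with $p_j(t)=a_j+b_jt$ has no polynomial-time $O((1+b)^{1/3-\varepsilon})$-approximation, where $b=\max_jb_j$ is part of the input.*

**Proof.** Consider jobs with lengths $\ell_j\in\{2,3\}$, integer release dates $r_j\ge0$ and integer deadlines $d_j$. Elffers and de Weerdt [6] prove that deciding whether they fit on one machine is strongly NP-complete. Given such an instance, put $W=2^n$ and

$$a_j=W^{r_j+\ell_j},\qquad b_j=W^{\ell_j}-1,\qquad w_j=W^{-d_j}.$$

Idle time is useless in the new instance. If the jobs run in the order $1,\dots,n$, then

$$C_j=\sum_{i\le j}W^{r_i+\ell_i+\dots+\ell_j}.$$

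The largest exponent is the earliest completion time of job $j$ under this order in the original instance. Thus an order that meets all deadlines costs at most $n^2$, and every other order costs at least $W$. Since $1+b\le W^3$, an algorithm with the stated ratio would distinguish the two cases for large $n$. $\square$

Superlinear growth makes the problem inapproximable even when the slopes are tiny.

**Theorem 9.** *For every $b>0$ and $\gamma>1$ there is a $c>0$ such that, for processing times satisfying (6) and (7), approximating total weighted completion time on one machine within $2^{c\sqrt n}$ is NP-hard.*

**Proof.** Take an instance $z_1,\dots,z_N$ of Partition with sum $2F$, and put $r=3F$. We use two kinds of jobs.

The *base jobs* have step-improving processing times, as in [5]. Base job $j$ has weight $1/r$. It takes $2z_j$ if started before $2F$, and $z_j$ otherwise. If the base jobs started before $2F$ have $\sum z_j=z$, then the last base job ends no earlier than

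$$\max\{2F,2z\}+2F-z=r+|z-F|.$$

So the base jobs can be finished by $r$ in a yes-instance. In a no-instance, at least one unit of their processing takes place after $r$.

Fix positive rationals $\beta,\beta'$ with $\beta+\beta'\le\min\{b,1\}$ and $1+\beta'/\beta\le\gamma$. For $k=0,\dots,G$, *chain job* $k$ has release date $r_k=r(1+\beta)^k$, weight $1/r_k$, and processing time

$$p_k(t)=\beta t+\beta'(t-r_k)\qquad(t\ge r_k).$$

Its slope is at most $b$, and $tp_k'(t)/p_k(t)\le\gamma$. So all jobs satisfy (6) and (7). To specify $G$, put

$$q=\log(1+\beta),\qquad \kappa=\log(1+\beta+\beta'/2)-q,\qquad L=N+\lceil\log r\rceil,$$

$$h=\lceil L/q\rceil,\qquad h'=\lceil2L/\kappa\rceil,\qquad G=h+3L(h+h').$$

The number of jobs is $n=\Theta(L^2)$. In a yes-instance, each chain job can start at its release date, and the cost is at most $2n$.

Now suppose that a no-instance has a schedule of cost at most $2^L$. Measure time on the axis $\log(t/r)$. All base jobs end by $L$, and chain job $k$ starts at $kq+\xi_k$ with $0\le\xi_k\le L$. Its duration on this axis is $\log(1+\beta+\beta'(1-2^{-\xi_k}))$. This expression is concave and increasing in $\xi_k$, so it is at least $q+\kappa\xi_k/L$.

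Let $x_0<\dots<x_G$ be the starting times of the chain jobs in increasing order, and put $\Delta_i=x_i-iq$. Each chain job lasts at least $q$, and jobs $0,\dots,i$ all start by $iq+L$. Hence

$$0\le\Delta_0\le\dots\le\Delta_G\le L.$$

The unit of base processing after $r$ lies within $[0,L]$, so it precedes $x_h$. Its duration on this axis is at least $1/(2^Lr)$. Therefore $\Delta_h\ge2^{-2L}$.

For $i+h<G$, jobs $0,\dots,i$ start by $iq+L\le x_{i+h}$. Their starting times sum to at least $x_0+\dots+x_i$. Thus

$$\Delta_{i+h+1}\ \ge\ \frac\kappa L\sum_{k\le i}\xi_k\ \ge\ \frac\kappa L\sum_{k\le i}\Delta_k.$$

By monotonicity, $\Delta_{i+h+h'}\ge(\kappa h'/L)\Delta_i\ge2\Delta_i$ whenever $i+h+h'\le G$. Applying this $3L$ times, starting from $i=h$, gives $\Delta_G\ge2^L>L$, a contradiction.

The gap between yes- and no-instances is therefore at least $2^L/(2n)=2^{\Omega(\sqrt n)}$. $\square$
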